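# The Value of a Leaked Leaf Order: Posterior Entropy and Sharp Thresholds for Phylogenetic Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

A simulator of sequence evolution may print its taxa in an order that traverses the true tree. Baron, Amin and Wilson recently found that a published neural method had learned to exploit this order. Here we ask how much the order is worth to an ideal learner, and answer the question for large trees. Given the order, any diverging sequence length $L$ suffices to recover almost all splits of a PDA or Yule tree on $N$ taxa. Without it, the relevant scale is $L\asymp\log N$, where we give a variational formula for the posterior entropy of the tree. We also determine which close relatives can be identified: those in a common set whose shared information per site exceeds $(\log N)/L$. These results cover reversible models with independent sites or with context-dependent mutation. Finally, for the Jukes–Cantor model we find the critical sequence length with its exact constant. It is $(\log N)/I_\infty$, where $I_\infty$ is the mutual information per site between the two halves of a deep perfect tree whose branches all have the largest length the prior allows.

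## 1 Introduction

Simulation-based inference trains a network on simulated pairs of trees and alignments. The network can learn from anything that the simulator prints, including the order of the rows. Baron, Amin and Wilson [1, App. A.2.2] showed that this had happened to Phyloformer 2. Its normalized Robinson–Foulds (RF) error was $0.046$ on rows in traversal order and $0.238$ on shuffled rows. Retrained on shuffled rows it scored $0.087$, while IQ-Tree scored $0.064$.

These numbers describe one network. They leave open how much the order changes the inference problem itself.

There is reason to expect a large change. There are $e^{N\log N+O(N)}$ topologies on $N$ taxa, and fewer than $4^N$ are compatible with a given order. To leading order, the value of the leak is therefore the entire posterior entropy given shuffled sequences. This entropy is also the floor for the negative ELBO of any generative model over trees. It is estimated in [1] by long MCMC runs, and only for the Jukes–Cantor (JC) model.

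In this paper, we compute it for large trees. In Sec. 4, we describe a partition of the taxa into clusters that depends on the sequence length. In Sec. 5, we show that these clusters determine both the posterior entropy and the relationships that can be inferred. We then derive sharp thresholds for the RF error and show that they disappear when the order is leaked. The proofs are in the appendix.

## 2 Background and motivation

In this section, we define the prior, the leak and our measure of accuracy. Logarithms are natural, and limits are taken along any sequence $N\to\infty$.

### 2.1 Trees and the order of their leaves

Let $\tau$ be a rooted plane binary tree with leaves $V=\{1,\dots,N\}$, numbered from left to right. Its plane shape may have any law. Given the shape, its branch lengths are independent with a fixed law $\nu$ on $(0,\infty)$. We write $d(u,v)$ for path length, and call two leaves *$R$-close* if $d(u,v)\le R$. A *clade* is the set of leaves below a vertex.

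Leaf $v$ carries a sequence $Y_v$. An independent uniform permutation $\sigma$ gives it the taxon name $\sigma(v)$. Let $T$ be the resulting labeled, non-plane topology, and let $X_{\sigma(v)}=Y_v$ be the shuffled alignment. An honest learner sees $X$. A learner with the leak sees $(X,\sigma)$.

Let $m_k$ be the number of clades with more than $k$ leaves. For the results on RF error we assume that the prior has *small clades*:
$$\lim_{k\to\infty}\limsup_{N\to\infty}\mathbb E\,m_k/N=0 .$$
PDA trees, Yule trees and perfect binary trees have this property (App. F).

### 2.2 Evolutionary models

Sequences lie in $\Omega=\mathcal A^L$, where $|\mathcal A|=q\ge2$. The root sequence has law $\pi$. Sequences evolve down the tree by a continuous-time Markov chain with transition matrices $P_\ell$. We make three assumptions, with constants independent of $L$.

- **(M1)** One site changes at a time, at a bounded rate that depends only on the letters within a bounded distance of that site.
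- **(M2)** The chain is reversible for $\pi$. Under $\pi$, each letter has probability at least $c_0>0$ at each site, given the other sites.
- **(M3)** The Dirichlet form satisfies the log-Sobolev inequality $\lambda\,\mathrm{Ent}_\pi(\varphi^2)\le2\mathcal E(\varphi,\varphi)$ for some $\lambda>0$.

Every irreducible reversible model with i.i.d. sites qualifies, since (M3) tensorizes [14]. Condition (M3) is also known for reversible local rates that are bounded below, when $\pi$ is a one-dimensional finite-range Gibbs measure [15]. This covers reversible context-dependent mutation, for which the likelihood does not factor over sites.

### 2.3 Measuring accuracy

The normalized RF distance between two binary trees is the fraction of the $N-3$ nontrivial unrooted splits of one that the other lacks. We write $\mathrm{Risk}(X)$ for the least expected distance between $T$ and an estimator based on $X$. We define $\mathrm{Risk}(X,\sigma)$ likewise. By the triangle inequality, an exact posterior sample has at most twice the optimal error.

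## 3 Related works

Sequence length requirements in phylogenetics have been studied extensively. Counting shows that exact recovery needs $L\ge(1-o(1))\log_qN$ [2]. For symmetric models with branch lengths bounded away from zero and below the Kesten–Stigum bound, $O(\log N)$ sites suffice on balanced trees or with discretized lengths [3, 4, 5]. Shorter sequences can still yield a forest of correct subtrees [6]. The combinatorics of leaf orders is treated in [17].

**Do existing results give the value of the leak?** To our knowledge they do not.

- **Phylogenetic bounds do not match in the constant.** The results of [3, 4, 5] concern exact recovery, a stronger goal than ours, and determine $L$ up to a constant factor. The posterior entropy changes by order $N\log N$ within such a factor.
- **Sharp planted thresholds use more independence.** Ding, Wu, Xu and Yang [8] treat hidden nearest-neighbor graphs with independent edge weights. The closest work is that of Wang and Hu [7] on matching objects across several views. They show that shared information gives the threshold for almost exact recovery, and that the shared information of subsets of views governs what is recoverable below it. Our test in App. D is a version of their partition test. In our problem there are no views or separate objects. All $N$ sequences form one dependent family, with unknown local laws.

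We also borrow several tools. Shared information originates in the secret key problem of Csiszár and Narayan [9]. The clusters of Sec. 4 are those of Chan et al. [10], which form Narayanan's principal sequence of partitions [11]. We use Shtarkov's maximum likelihood code [12], and the idea that concentration of measure implies equipartition [13].

## 4 Clusters of taxa

Fix $\tau$. For $B\subseteq V$, let $h(B)$ be the entropy of $Y_B=(Y_v)_{v\in B}$ on this tree, divided by $L$. For disjoint sets write $I(A;B)=h(A)+h(B)-h(A\cup B)$. For a partition $\mathcal P$ of $U\subseteq V$ and $s>0$, define
$$D(\mathcal P)=\sum_{B\in\mathcal P}h(B)-h(U),\qquad f_s(\mathcal P)=s|\mathcal P|-D(\mathcal P),\qquad F_s(U)=\max_{\mathcal P}f_s(\mathcal P).$$

To interpret these quantities, take $s=(\log N)/L$ and imagine describing $X$ by describing each block separately. Each extra block saves one taxon name, or $sL$ nats, because we need not say where it attaches. Ignoring the dependence between blocks costs $LD(\mathcal P)$ nats. The best net saving is $LF_s(V)$.

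The *shared information* of $B$ is
$$S(B)=\min_{|\mathcal P|\ge2}\frac{D(\mathcal P)}{|\mathcal P|-1},$$
where $\mathcal P$ ranges over partitions of $B$, and $S=\infty$ for singletons. Call $B$ *$t$-strong* if $S(B)\ge t$. The maximal $t$-strong subsets of $U$ form a partition $\mathcal C_t(U)$, which maximizes $f_t$ (Prop. A.1). We call the blocks of $\mathcal C_t=\mathcal C_t(V)$ the *$t$-clusters*.

## 5 Results

First, we compute the value of the leak in nats. Second, we identify what shuffled sequences reveal. Lastly, we turn to RF error. Unless stated otherwise,
$$(\log N)/L\to s\in(0,\infty).$$

### 5.1 The clusters determine the posterior entropy

**Theorem 1.** For every law of the shape,
$$H(T\mid X)=L\,\mathbb E F_s(V)+o(N\log N),\qquad H(T\mid X,\sigma)\le N\log4 .$$
Hence the leaked order carries $L\,\mathbb EF_s(V)+o(N\log N)$ nats about $T$ beyond the sequences.

The lower bound comes from the description in Sec. 4. For the upper bound we must rule out better descriptions that group unrelated taxa. We do this with a single moment bound over all small sets of taxa (Prop. C.1).

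### 5.2 Shuffled sequences reveal relatives only within clusters

**Theorem 2.** Let the shape have any law, and fix $R>0$.

(a) Let $t>s$ and $\gamma,\varepsilon>0$. There is an estimator $\hat d$, computed from $X$ and with values in $[0,\infty]$, that makes at most $\varepsilon N$ mistakes in expectation for large $N$. A mistake is a pair with $\hat d<\infty$ and $|\hat d-d|>\gamma$, or an $R$-close pair inside a $t$-cluster with $\hat d=\infty$.

(b) Let $0<t<s$. Any list of $N^{1+o(1)}$ pairs of taxa computed from $X$ contains, in expectation, only $o(N)$ pairs that are $R$-close and lie in different $t$-clusters.

Thus a close relative in another cluster typically cannot even be placed on a shortlist of $N^{o(1)}$ candidates.

### 5.3 The leak removes the logarithmic barrier

**Theorem 3.** Suppose the prior has small clades.

(a) If $L\to\infty$ at any rate, then $\mathrm{Risk}(X,\sigma)\to0$.

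(b) If $\mathbb E|\mathcal C_t|=o(N)$ for some $t>s$, then $\mathrm{Risk}(X)\to0$. Conversely, if $\mathrm{Risk}(X)\to0$, then $\mathbb E|\mathcal C_t|=o(N)$ for every $0<t<s$.

(c) If $s>\log q$, then $\mathrm{Risk}(X)\to1$.

### 5.4 The Jukes–Cantor threshold is explicit

Consider JC with substitution rate $1$ on the perfect tree with $2^k$ leaves and all branch lengths equal to $g\in(0,\infty]$. Let $I_k(g)$ be the mutual information at one site between the left and right halves of the leaves. It is nonincreasing in $k$ (App. F), with limit $I_\infty(g)$.

**Theorem 4.** Take the JC model on a PDA, Yule or perfect tree. Let $g$ be the supremum of the support of $\nu$. Then
$$\mathrm{Risk}(X)\to0\ \text{ if } s<I_\infty(g),\qquad \liminf\mathrm{Risk}(X)>0\ \text{ if } s>I_\infty(g).$$
On the perfect tree with all lengths equal to $g<\infty$,
$$\frac{H(T\mid X)}{N\log N}\to\sum_{k\ge1}2^{-k}\Big(1-\frac{I_k(g)}{s}\Big)_+ .$$

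The critical length is therefore $(\log N)/I_\infty(g)$. Since $I_\infty(g)\le I_1(g)<\log4$, it always exceeds the counting bound.

The constant $I_\infty(g)$ is positive whenever the root letter can be guessed from deep leaves with non-vanishing advantage: a symmetric guessing rule applied to each half gives two correlated guesses. In particular, it is positive below the Kesten–Stigum bound $g<\frac38\log2$ [18].

The JC simulator of [1] uses PDA trees and exponential branch lengths, so $g=\infty$. Leaving out its masking step, we obtain the following.

**Corollary 5.** For this simulator, $\mathrm{Risk}(X,\sigma)\to0$ whenever $L\to\infty$. In contrast, $\mathrm{Risk}(X)\to0$ if and only if $L/\log N\to\infty$. If $L\le(1-\eta)\log_4N$ for a fixed $\eta>0$, then $\mathrm{Risk}(X)\to1$.

So the order of the rows alone can move the optimal error from $1-o(1)$ to $o(1)$.

## 6 Conclusion

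For large trees, the order of the leaves accounts for the whole leading term of the posterior entropy. Shuffled sequences recover local relationships exactly where their shared information pays for the taxon names. Several questions remain.

**Long sequences.** Our results are asymptotic in $N$ and do not predict the particular errors in [1], where $N=50$ and $L=500$. That regime calls for an analysis of very short branches, whose effect is hidden in our error terms.

**Practical estimators.** The estimator in Theorem 2 inspects all sets of at most $K$ taxa, with $K$ depending on $\varepsilon$. We do not know whether greedy bottom-up merging reaches the same threshold.

**Other processes.** Our assumptions exclude insertions, deletions and latent site classes shared across the tree.

# Appendix

Constants $C$ do not depend on $N$ or $L$. Terms $o(\cdot)$ are taken with all other parameters fixed. We identify leaf $v$ with taxon $\sigma(v)$, remembering that an honest estimator sees only taxon names.

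## A Properties of clusters

Write $\mathcal P|_B$ for the partition induced on $B$, and $\mathcal P\vee\mathcal Q$ for the finest common coarsening.

**Proposition A.1.** Let $\mathcal P$ be a partition of $U$ and let $s,t>0$.

(i) The maximal $t$-strong subsets of $U$ form a partition $\mathcal C=\mathcal C_t(U)$ that maximizes $f_t$. Distinct blocks $B,B'$ satisfy $I(B;B')<t$.

(ii) If $t>s$, then $(t-s)(|\mathcal P|-|\mathcal P\vee\mathcal C|)\le F_s(U)-f_s(\mathcal P)$.

(iii) If $t<s$, then $(s-t)(|\mathcal C|-|\mathcal P\vee\mathcal C|)\le F_s(U)-f_s(\mathcal P)$.

(iv) For disjoint nonempty $A,B$,
$$\min\{s,I(A;B)\}\le F_s(A)+F_s(B)-F_s(A\cup B)\le I(A;B).$$

Part (i) is known [10, 11]; we include its short proof.

*Proof.* Let $\mathcal P^B$ be obtained by merging all blocks of $\mathcal P$ that meet $B$. Then $L(D(\mathcal P)-D(\mathcal P^B))$ is the KL divergence between the joint law of these blocks and the product of their laws. By data processing,
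$$D(\mathcal P)-D(\mathcal P^B)\ge D(\mathcal P|_B).\tag{1}$$
If $B$ is $t$-strong and meets $j$ blocks, this gives, for every $s$,
$$f_s(\mathcal P^B)-f_s(\mathcal P)\ge(t-s)(j-1).\tag{2}$$

(i) Take a maximizer of $f_t$ with the fewest blocks. Each block is $t$-strong, since otherwise splitting it would increase $f_t$. Each $t$-strong set lies in one block, by (2) with $s=t$. Merging two blocks changes $f_t$ by $I(B;B')-t$, which must be negative.

(ii) Apply (2) to each block of $\mathcal C$ in turn.

(iii) Replace each block $B$ of $\mathcal P$ by $\mathcal C_t(B)$, obtaining $\mathcal P'$. This does not decrease $f_t$, so
$$F_s(U)\ge f_s(\mathcal P')\ge f_s(\mathcal P)+(s-t)(|\mathcal P'|-|\mathcal P|).$$
The partition $\mathcal P'$ refines $\mathcal C$, and $|\mathcal P'|-|\mathcal P|$ pairwise merges turn it into $\mathcal P$. At most that many merges therefore turn $\mathcal C$ into $\mathcal P\vee\mathcal C$.

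(iv) Suppose no block of a partition $\mathcal P$ of $A\cup B$ meets both sets. Then
$$f_s(\mathcal P)=f_s(\mathcal P|_A)+f_s(\mathcal P|_B)-I(A;B).$$
Taking optimal partitions of $A$ and $B$ gives the upper bound. If some block meets both sets, then every block of $\mathcal P^A$ meets $B$, and two applications of (1) give
$$f_s(\mathcal P)\le f_s(\mathcal P|_A)+f_s(\mathcal P^A|_B)-s .$$
The two cases together give the lower bound. ∎

## B Properties of trees and sequences

### B.1 Balls and pieces

Let $b_R(v)$ count the leaves within distance $R$ of $v$. Let $J_R(v)$ be the largest number of edges on a path from $v$ of length at most $R$. For every $\theta>0$, a union bound gives
$$\mathbb P(J_R(v)\ge n\mid\text{shape})\le e^{\theta R}\Big(2\int e^{-\theta\ell}\,\nu(d\ell)\Big)^n .$$
The integral tends to $0$ as $\theta\to\infty$, and $b_R(v)\le2^{J_R(v)+1}$. Hence every moment of $b_R(v)$ is bounded uniformly in $v$ and $N$. By Cauchy–Schwarz, any random set $\Lambda$ of leaves satisfies
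$$\mathbb E\sum_{v\in\Lambda}b_R(v)^2\le C_R\sqrt{N\,\mathbb E|\Lambda|}.\tag{3}$$
In particular, the expected number of $R$-close pairs is $O(N)$.

Fix $K\ge2$. While more than $K$ leaves remain, choose a lowest vertex with more than $K/2$ remaining leaves below it. Cut the edge above it and remove those leaves, of which there are at most $K$. This gives a partition $\mathcal W=\{W_1,\dots,W_m\}$ of $V$ into *pieces* of size at most $K$. It depends only on the shape, and $m-1\le2N/K$.

Given the sequence at its top vertex, each removed piece is independent of all later pieces. Hence
$$D(\mathcal W)\le(2N/K)\log q.\tag{4}$$
Let $\mathcal Q_t=\bigcup_j\mathcal C_t(W_j)$. By Prop. A.1(iv),
$$\sum_jF_t(W_j)-D(\mathcal W)=f_t(\mathcal Q_t)\le F_t(V)\le\sum_jF_t(W_j).\tag{5}$$

### B.2 Estimating entropies and distances

For a finite set $B$, let $\mathcal M_B$ be the set of laws on $\Omega^B$ obtained by running the stationary chain on an unrooted binary tree with leaf set $B$. Edge lengths lie in $[0,\infty]$, with $P_\infty(y,\cdot)=\pi$. For a singleton, $\mathcal M_B=\{\pi\}$. By reversibility, these families are closed under marginalization, and $\mathcal M_B$ contains the law $p_B$ of $Y_B$ given $\tau$. Define
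$$\hat h(y)=-\frac1L\log\sup_{p\in\mathcal M_B}p(y),\qquad y\in\Omega^B .$$
This does not depend on how $B$ is indexed. Also $0\le\hat h\le|B|\log(1/c_0)$.

For a set of leaves $B$, let $\Pi_r(B)$ be its partition into connected components under $r$-closeness.

**Proposition B.1.** Fix $K$, $R$ and $\delta,\gamma>0$. The following hold conditionally on $\tau$, uniformly over $\tau$ and over sets $B$ of at most $K$ leaves.

(a) $\sum_{y\in\Omega^B}e^{-L\hat h(y)}\le CL^{4K}$.

(b) For all sufficiently large $r$, independently of $L$,
$$p_B(y)\le e^{\delta L}\prod_{A\in\Pi_r(B)}e^{-L\hat h(y_A)} .$$

(c) $\mathbb E\hat h(Y_B)\le h(B)$. If $B$ has diameter at most $R$, then $\mathbb E|\hat h(Y_B)-h(B)|\to0$ as $L\to\infty$.

(d) There is a function $\tilde d$ of two sequences, not depending on $R$ or $\gamma$, such that $R$-close pairs satisfy $\mathbb P(|\tilde d(Y_u,Y_v)-d(u,v)|>\gamma)\le C/L$. They also satisfy $I(u;v)\ge i_R$ for a constant $i_R>0$.

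*Proof.* We use two consequences of (M3) for reversible chains [14]. The spectral gap is at least $\lambda$, and $\|P_\ell\varphi\|_p\le\|\varphi\|_2$ for $p=1+e^{2\lambda\ell}$, with norms taken under $\pi$.

By duality, $\varphi_y=\mathbf 1_y/\pi(y)$ satisfies $\|P_\ell\varphi_y\|_2\le\pi(y)^{-1/p}\le c_0^{-L/p}$. Since $P_{2\ell}(y,z)/\pi(z)=\langle P_\ell\varphi_y,P_\ell\varphi_z\rangle$, we get
$$P_\ell(y,z)\le\exp(CLe^{-\lambda\ell})\,\pi(z).\tag{6}$$
The total jump rate is at most $CL$. Requiring no jump during the extra time shows that
$$P_\ell(y,z)\le e^{CL(\ell'-\ell)}P_{\ell'}(y,z)\qquad(\ell\le\ell'<\infty).\tag{7}$$

**Part (a).** Round each length up to a multiple of $1/L$ if it is at most $L$, and to $\infty$ otherwise. The tree has fewer than $2K$ edges. By (6) and (7), each law in $\mathcal M_B$ is at most a constant times one of $O(L^{4K})$ rounded laws.

**Part (b).** In the tree induced on $B$, replace every length above $\rho$ by $\infty$, obtaining a law $p'$. For large $\rho$, (6) gives $p_B\le e^{\delta L}p'$. Leaves still joined by finite edges are within distance $2K\rho$. So for $r\ge2K\rho$, the law $p'$ is the product of its marginals on the blocks $A\in\Pi_r(B)$. Each marginal lies in $\mathcal M_A$.

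**A variance bound.** We claim that if $B$ has diameter at most $R$ and $\varphi$ is $1$-Lipschitz for Hamming distance, then
$$\operatorname{Var}\varphi(Y_B)\le CL.\tag{8}$$
Couple two copies of the chain so that they make identical substitutions at the maximal rate. By (M1), new disagreements arise only near existing ones. The expected Hamming distance therefore grows by a factor of at most $e^{C\ell}$ in time $\ell$, and so do Lipschitz constants under $P_\ell$.

For $\psi$ on $\Omega$, let $\Gamma\psi(y)=\sum_z\mathrm{rate}(y,z)(\psi(z)-\psi(y))^2$. If $\psi$ is $1$-Lipschitz, then $\Gamma\psi\le CL$. Its variance under $\pi$ is at most $CL$, by the spectral gap. For $\ell\le R$, its variance under $P_\ell(y,\cdot)$ is
$$\int_0^\ell P_x\Gamma(P_{\ell-x}\psi)(y)\,dx\le CL .$$

Now root the induced tree and reveal its at most $2K$ sequences, parents first. By the coupling, the conditional expectation of $\varphi$ is $C$-Lipschitz in the newest sequence. Each martingale increment thus has variance at most $CL$, which proves (8).

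**Part (c).** The first claim follows from $L\hat h\le-\log p_B$. For the second, fix $\varepsilon\in(0,1)$. Let $\xi$ be the least number such that $E=\{\hat h\le\xi\}$ has probability at least $\varepsilon$. By (a), $|E|\le e^{L\xi+o(L)}$.

The Hamming distance to $E$ vanishes with probability at least $\varepsilon$, so (8) bounds its mean by $\sqrt{CL/\varepsilon}$. By Chebyshev's inequality, the $L^{2/3}$-neighborhood of $E$ has probability $1-o(1)$. Its size is at most $e^{L\xi+o(L)}$, so $h(B)\le\xi+o(1)$. Since $\mathbb P(\hat h<\xi)\le\varepsilon$ and $\mathbb E\hat h\le h(B)$,
$$\mathbb E|\hat h-h(B)|\le2\,\mathbb E(h(B)-\hat h)_+\le2\varepsilon K\log q+o(1).$$

**Part (d).** Let $a(\ell)$ be the expected fraction of agreeing sites between sequences at distance $\ell$. Expanding the centered indicators of letters in eigenfunctions gives
$$a(\ell)-a(\infty)=\int e^{-\theta\ell}\mu(d\theta).$$
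Here $\mu$ is a positive measure on $[\lambda,\infty)$. Its mass is at least $c_0$ by (M2), and its first moment is bounded by (M1). It therefore gives mass at least $c_0/2$ to some fixed interval $[\lambda,C]$. Consequently $-a'(\ell)$ and $a(\ell)-a(\infty)$ are bounded below on bounded intervals, uniformly in $L$.

Let $\Xi$ be the observed number of agreeing sites. Set $\tilde d=a^{-1}(\Xi/L)$, or $\tilde d=\infty$ if $\Xi/L\le a(\infty)$. The error bound follows from (8) and Chebyshev's inequality.

Under $\pi\otimes\pi$, the tensorized (M3) gives $\mathrm{Ent}(e^{\theta\Xi})\le CL\theta^2\,\mathbb Ee^{\theta\Xi}$ for $0\le\theta\le1$. Integrating, as in Herbst's argument, yields $\log\mathbb Ee^{\theta\Xi}\le\theta La(\infty)+CL\theta^2$. The variational formula for KL divergence now gives
$$I(u;v)\ge\theta\,(a(R)-a(\infty))-C\theta^2 .$$
For a small fixed $\theta$, this is bounded below by a positive constant. ∎

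We will apply (c) to all pieces at once. Put $e_j=\max_{B\subseteq W_j}|\hat h(Y_B)-h(B)|$. At most $2N/n$ components of the cut tree have more than $n$ edges. In expectation, at most $2N\nu((x,\infty))$ of them have an edge longer than $x$. All other pieces have diameter at most $nx$. Since $e_j$ is bounded, taking $n$ and $x$ large gives
$$\mathbb E\sum_je_j=o(N).\tag{9}$$

## C The posterior entropy

Define $\hat D$ and $\hat f_s$ as in Sec. 4, with $\hat h(Y_B)$ in place of $h(B)$. For sets of taxa, both can be computed from $X$.

**Proposition C.1.** Fix $K$ and $\delta>0$, and take $r$ as in Prop. B.1(b). Then
$$Z=\sum_{B\subseteq V,\ 1\le|B|\le K}e^{-L\hat f_s(\Pi_r(B))}\qquad\text{satisfies}\qquad\mathbb EZ\le e^{\delta L+o(L)}.$$

*Proof.* By Prop. B.1(b) and then (a),
$$\mathbb E\big[e^{L\hat D(\Pi_r(B))}\mid\tau\big]\le e^{\delta L}\sum_ye^{-L\hat h(y)}\le e^{\delta L+o(L)} .$$
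Let $b=\max_vb_{Kr}(v)$. A set with $j$ components lies in $j$ balls of radius $Kr$, so there are at most $N^j(1+Kb)^K$ such sets. The factor $e^{-Lsj}$ cancels $N^j$ up to $e^{o(L)}$. Finally, $\mathbb Eb^K\le(C_pN)^{K/p}$ for every $p\ge K$, so $\mathbb Eb^K=e^{o(L)}$. ∎

We prove the upper bound on entropy with side information, which App. D will need. For a set $G$ of pairs, let $F_s^G(U)$ be the maximum of $f_s$ over partitions of $U$ that separate no pair of $G$ contained in $U$.

**Proposition C.2.** Fix $K$ and $R$. Let $G$ be any random set of $R$-close pairs, given as pairs of taxa. Then
$$H(\sigma\mid X)\ge L\,\mathbb Ef_s(\mathcal Q_s)-o(NL),\tag{10}$$
$$H(\sigma\mid X,G)\le L\,\mathbb E\sum_jF_s^G(W_j)+\frac{2NL}{K}+o(NL).\tag{11}$$

*Proof.* **Lower bound.** We describe $X$ by first giving $\mathcal Q_s$ as a partition of the taxon names. There are at most $2^NN^{N-n}$ partitions with $n$ blocks: choose the block minima and assign the other names to them.

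We then encode the sequences in each block using the law proportional to $e^{-L\hat h}$. By Prop. B.1(a) and (c),
$$H(X)\le\mathbb E\Big[(N-|\mathcal Q_s|)\log N+L\sum_{B\in\mathcal Q_s}h(B)\Big]+O(N\log L).$$
Also $H(\sigma\mid X)=\log N!+H(Y)-H(X)$ and $H(Y)\ge L\,\mathbb Eh(V)$. These three facts give (10).

**Upper bound.** Take $\delta=1$ and $r\ge R$ in Prop. C.1. For a nonempty set $B$ of at most $K$ taxa, let $c(B)$ be the maximum of $\hat f_s$ over partitions of $B$ that separate no pair of $G$.

The unknown partition $\Pi_r(B)$ is one of these, so $\sum_Be^{-Lc(B)}\le Z$. On the other hand, the law on sets proportional to $e^{-Lc(B)}$ depends only on $(X,G)$.

We describe $\sigma$ in three steps.

1. Give the plane shape, at a cost of at most $N\log4$. This fixes the pieces.
2. Encode the set of taxa in each piece with the law above, at a cost of at most $Lc(W_j)+\log Z$.
3. Give the order within each piece, at a total cost of at most $N\log K$.

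By Jensen's inequality,
$$\mathbb E[m\log Z]\le(2N/K+1)\log(1+\mathbb EZ)\le2NL/K+o(NL).$$
Also $c(W_j)\le F_s^G(W_j)+(K+1)e_j$. Now (9) gives (11). ∎

*Proof of Theorem 1.* Take $G=\emptyset$. By (4), (5), (10) and (11),
$$|H(\sigma\mid X)-L\,\mathbb EF_s(V)|\le2(1+\log q)NL/K+o(NL).$$
Let $N\to\infty$ and then $K\to\infty$. Each order is compatible with at most $4^N$ topologies, and each topology with $2^{N-1}$ orders. Hence $H(T\mid X,\sigma)\le N\log4$ and $|H(T\mid X)-H(\sigma\mid X)|\le N\log4$. ∎

## D Recovering close pairs

Prop. A.1 controls numbers of merges, while Theorem 2 counts pairs. A single merge could create many close pairs if two clusters were interlaced along the tree. The next proposition shows that this effect is small.

**Proposition D.1.** Fix $t,R,C_1>0$. Let $\mathcal Q'$ be a random coarsening of $\mathcal Q_t$ with
$$\mathbb E(|\mathcal Q_t|-|\mathcal Q'|)\le C_1N/K+o(N).$$
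Consider the $R$-close pairs that lie in different pieces, or that are separated by $\mathcal Q_t$ but not by $\mathcal Q'$. Their expected number is at most $C_2NK^{-1/8}+o(N)$, where $C_2$ does not depend on $K$.

*Proof.* Choose $n$ with $n\,i_R\ge t+1$. Take $r$ from Prop. B.1(b) for sets of size $n$ and $\delta=1$. Leaves $u_1,\dots,u_n$ at pairwise distances above $r$ then have joint law at most $e^L\pi^{\otimes n}$. So their partition into singletons has $D\le1$.

Let $B,B'$ be distinct blocks of $\mathcal Q_t$ in one piece. Suppose $B$ contained such leaves $u_i$, each $R$-close to some $v_i\in B'$. Subadditivity of conditional entropy would give
$$I(B;B')\ge\sum_iI(u_i;v_i)-1\ge t,$$
contradicting Prop. A.1(i). So the leaves of $B$ that are $R$-close to $B'$ are covered by fewer than $n$ balls of radius $r$ centered at leaves.

Call a block of $\mathcal Q_t$ *active* if it is not a block of $\mathcal Q'$. There are at most $2(|\mathcal Q_t|-|\mathcal Q'|)$ active blocks. We mark leaves as follows.

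- In each piece with more than $K^{1/4}$ active blocks, mark every leaf. This makes at most $2C_1NK^{-1/4}+o(N)$ marks in expectation.
- In each other piece, mark the centers of the balls above for each pair of active blocks. This makes at most $mnK^{1/2}$ marks.
- For each cut edge crossed by the path of an $R$-close pair, mark a leaf of one such pair. This makes at most $m$ marks.

Both members of each pair under consideration lie within distance $r+2R$ of a common marked leaf. The result follows from (3). ∎

*Proof of Theorem 2(a).* Choose $s<t_1<t_2<t$. Say that a set $B$ of between $2$ and $K$ taxa *passes* if $\hat D(\mathcal P)\ge t_1(|\mathcal P|-1)$ for every partition $\mathcal P$ of $B$. Set $\hat d=\tilde d$ on pairs contained in a passing set, and $\hat d=\infty$ elsewhere.

**Inaccurate pairs.** Apply Prop. C.1 with $\delta=(t_1-s)/2$. A passing set with $|\Pi_r(B)|\ge2$ has $\hat f_s(\Pi_r(B))\le s-2\delta$. The expected number of such sets is therefore at most
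$$e^{L(s-2\delta)}\,\mathbb EZ\le e^{L(s-\delta+o(1))}=o(N).$$
Every other passing set has diameter at most $Kr$. In expectation there are $O(N)$ pairs within that distance, and by Prop. B.1(d) only $o(N)$ of them have $|\tilde d-d|>\gamma$.

**Missed pairs.** Every non-singleton block of $\mathcal C_{t_2}(W_j)$ passes when $(K+1)e_j\le t_2-t_1$. By (9), this condition fails in $o(N)$ pieces in expectation.

It remains to count $R$-close pairs that lie in one $t$-cluster but in different blocks of $\mathcal Q_{t_2}$. Put $\mathcal Q'=\mathcal Q_{t_2}\vee\mathcal C_t$. By Prop. A.1(ii), (4) and (5),
$$|\mathcal Q_{t_2}|-|\mathcal Q'|\le\frac{2N\log q}{K(t-t_2)} .\tag{12}$$
Prop. D.1 at level $t_2$ bounds the count by $C_2NK^{-1/8}+o(N)$. Take $K$ large. ∎

*Proof of Theorem 2(b).* Let $G$ be the set of $R$-close pairs on the list, so that $\mathbb E|G|\le CN$. Let $M=N^{1+o(1)}$ bound the length of the list, with $M\ge CN$. Given $X$, the set $G$ is determined by $M$ indicator variables. Subadditivity and concavity of entropy give
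$$H(G\mid X)\le CN\log\frac{eM}{CN}=o(NL).$$
Hence $H(\sigma\mid X)\le H(\sigma\mid X,G)+o(NL)$. Comparing (10) with (11), and using (4) and (5), we get
$$\mathbb E\sum_j\big(F_s(W_j)-F_s^G(W_j)\big)\le2(1+\log q)N/K+o(N).$$

Let $\mathcal P$ be the union of partitions attaining the values $F_s^G(W_j)$, and put $\mathcal Q'=\mathcal Q_t\vee\mathcal P$. Applying Prop. A.1(iii) in each piece shows that $\mathcal Q'$ satisfies the hypothesis of Prop. D.1.

A pair of $G$ lying in different $t$-clusters is separated by $\mathcal Q_t$, because the blocks of $\mathcal Q_t$ are $t$-strong. It lies either in different pieces or in one block of $\mathcal Q'$. The expected number of such pairs is thus at most $C_2NK^{-1/8}+o(N)$, for every $K$. ∎

## E Recovering splits

Given $R$, $\gamma$ and an estimator $\hat d$, call a pair *bad* if $\min(d,\hat d)\le R$ and $|\hat d-d|>\gamma$. Say that $d$ is *locally recoverable* if, for all $R,\gamma,\varepsilon>0$, some estimator has at most $\varepsilon N$ bad pairs in expectation for large $N$.

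We use three elementary facts.

- **(E1)** At most $2^j(1+m_n)$ leaves have no $j$-th ancestor, or have one with more than $n$ leaves below it.
- **(E2)** The maximal clades of size at most $n$ partition $V$ into $1+m_n$ intervals.
- **(E3)** The diameter of a clade of size at most $n$ is at most a sum of $2n$ branch lengths. So it exceeds $R$ with probability tending to $0$ as $R\to\infty$, uniformly over shapes.

**Proposition E.1.** If the prior has small clades and $d$ is locally recoverable from some data, then the risk given those data tends to $0$.

*Proof.* Fix $k$, and take $\gamma\le R/12$. For each taxon $u$, let $U$ consist of $u$ and all $v$ with $\hat d(u,v)\le R/3$. Resolve each quartet in $U$ by the pairing with the smallest sum of estimated distances. If these quartets define a tree, guess those sides of its splits that contain $u$ and have between $2$ and $k$ taxa. This makes $O(k)$ guesses.

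Call $u$ *good* if the following hold.

1. Its $(2k+1)$-th ancestor exists, and that ancestor's clade $A$ has diameter at most $R/4$.
2. Every edge on a path of length at most $R$ from $u$ is longer than $2\gamma$.
3. No leaf within distance $R$ of $u$ belongs to a bad pair.

Suppose $u$ is good. Then $A\subseteq U$, every member of $U$ is within $R/2$ of $u$, and distances within $U$ are accurate to $\gamma$. The middle path of each quartet is longer than $2\gamma$, so we obtain the true induced tree on $U$.

Let $A'$ be the smallest clade containing $u$ with more than $k$ leaves. It is at most $k$ generations above $u$, so $|A\setminus A'|>k$. A side of a split of $T$ that contains $u$ is a proper subclade of $A'$, or contains $A'$, or contains $V\setminus A'$. In the first case it lies in $U$ and has at most $k$ taxa. In the other cases it meets $U$ in more than $k$ taxa. So the guesses for $u$ are exactly the true sides containing $u$ with between $2$ and $k$ taxa.

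Given $\varepsilon$, choose $R$ so that condition 1 fails for at most $\varepsilon N$ leaves in expectation, using (E1) and (E3). Then choose $\gamma$ to do the same for condition 2, using the tail bound on $J_R$. Finally choose $\hat d$ to do the same for condition 3, using (3).

The set of all guessed splits then differs from the splits of $T$ in at most $O(k\varepsilon N)+\mathbb Em_k$ elements in expectation. A posterior sample has the same joint law with the data as $T$, so it obeys the same bound. Apply the triangle inequality, then let $\varepsilon\to0$ and $k\to\infty$. ∎

*Proof of Theorem 3.* **Part (a).** The positions of the leaves are now known. Set $\hat d=\tilde d$ when $|u-v|\le n$, and $\hat d=\infty$ otherwise.

If $J_R(u)\le j$ and the $j$-th ancestor of $u$ has at most $n$ leaves, then every leaf $R$-close to $u$ is within $n$ positions of it. By (E1) and (3), we can choose $j$ and then $n$ so that at most $\varepsilon N$ close pairs are missed in expectation.

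Next choose $n'$ and then $R'$ large. By (E2) and (E3) for clades of size at most $n'$, at most $\varepsilon N$ pairs in expectation have $|u-v|\le n$ and $d(u,v)>R'$. The other pairs with $|u-v|\le n$ number at most $nN$, and each is bad with probability $O(1/L)$ by Prop. B.1(d). So $d$ is locally recoverable, and Prop. E.1 applies.

**Part (b), sufficiency.** If $\mathbb E|\mathcal C_t|=o(N)$, then (12) gives $\mathbb E|\mathcal Q_{t_2}|\le C_1N/K+o(N)$. In the proof of Theorem 2(a), we may therefore apply Prop. D.1 with $\mathcal Q'=\{V\}$. The estimator then misses few $R$-close pairs of any kind. So $d$ is locally recoverable from $X$.

**Part (b), necessity.** Let $\hat T$ be an optimal estimator. List the pairs contained in a side of size at most $k$ of one of its splits. This list has $O(N)$ entries. Let $G$ be the graph on $V$ formed by its $R$-close pairs.

Every clade of size at most $k$ and diameter at most $R$ that $\hat T$ displays is a clique of $G$. Suppose the risk tends to $0$. By (E2) and (E3), for large $k$ and then large $R$, the graph $G$ has at most $\varepsilon N+o(N)$ components in expectation.

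By Theorem 2(b), deleting $o(N)$ edges in expectation leaves each component inside a $t$-cluster. Hence $\mathbb E|\mathcal C_t|\le\varepsilon N+o(N)$.

**Part (c).** Separating one leaf from the rest shows that $S(B)\le\log q$ whenever $|B|\ge2$. For $\log q<t<s$, all $t$-clusters are therefore singletons, and Theorem 2(b) gives $\mathbb E|G|=o(N)$.

Each pair lies in at most $k$ clades of size at most $k$. So $\hat T$ displays, in expectation, $o(N)$ non-singleton clades of size at most $k$ and diameter at most $R$. All other clades give an arbitrarily small fraction of the splits. ∎

## F Explicit formulas

### F.1 PDA and Yule trees

We use the standard fringe statistics of these trees [16]. For fixed $k\ge2$, the expected number of clades of size $k$ is $(w_k+o(1))N$, where
$$w_k=\frac{(2k-3)!!}{2^{k-1}k!}\quad\text{(PDA)},\qquad w_k=\frac2{k(k+1)}\quad\text{(Yule)}.$$
The subtree on such a clade again has the PDA or Yule law. In both cases $\sum_{k\ge2}w_k=1$. Since there are $N-1$ internal vertices, both priors have small clades. For perfect trees, $m_k\le2N/k$.

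For an internal vertex $w$ with child clades $A,B$, put $\Delta_w=F_s(A)+F_s(B)-F_s(A\cup B)$. Then
$$F_s(V)=sN-\sum_w\Delta_w,\tag{13}$$
and $0\le\Delta_w\le\log q$ by Prop. A.1(iv). With i.i.d. sites, $h$ does not depend on $L$. Theorem 1 then has the limit
$$\frac{H(T\mid X)}{N\log N}\to1-\frac1s\sum_{k\ge2}w_k\,\mathbb E\Delta^{(k)},$$
where $\Delta^{(k)}$ is the value at the root of a $k$-leaf tree from the prior.

### F.2 The Jukes–Cantor model

*Proof of Theorem 4.* Under JC, each branch adds an independent random element of $\mathbb Z_4$ to each site. Lengthening a branch amounts to adding one further independent element to all leaves below it. Growing a subtree from a leaf is also a random operation on the leaf data.

Consider sibling clades $A,B$ in a tree whose lengths are at most $g$. Applying these operations to each side separately turns $A$ and $B$ into the two halves of a perfect tree with lengths $g$, of any sufficiently large height. By data processing, $I_k(g)$ is nonincreasing in $k$, and
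$$I(A;B)\ge I_\infty(g).$$

**Case $s<I_\infty(g)$.** Put $t=I_\infty(g)$. If sibling clades $A,B$ are $t$-strong, then $\mathcal C_t(A\cup B)$ is $\{A,B\}$ or $\{A\cup B\}$. Prop. A.1(i) excludes the first option. By induction from the leaves, $|\mathcal C_t|=1$, and Theorem 3(b) applies.

**Perfect trees with equal lengths.** On a tree of height $n$, (13) and Prop. A.1(iv) give
$$F_t(V)\le t+\sum_{k=1}^n2^{n-k}(t-I_k(g))_+ .\tag{14}$$
The partition into clades of height $j$ has
$$f_t=t+\sum_{k=j+1}^n2^{n-k}(t-I_k(g)).$$
Since $I_k(g)$ is nonincreasing, some $j\in\{0,\dots,n\}$ attains equality in (14). Theorem 1 now gives the entropy formula.

**Case $s>I_\infty(g)$.** Choose $t\in(I_\infty(g),s)$. The right side of (14) tends to infinity with $n$, so fix $n$ for which it exceeds $2+\log4$. Entropies are continuous in the branch lengths on $[0,\infty]$. Hence every perfect clade $A$ of height $n$ whose lengths are all near enough to $g$ has $F_t(A)\ge1+\log4$.

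Such clades are disjoint. Under each of the three priors, their expected number is at least $cN$ for some $c>0$ and all large $N$. Partition each of them optimally, and put all remaining leaves in one block. As in (4), detaching each clade adds at most $\log4$ to $D$. Therefore
$$t\,\mathbb E|\mathcal C_t|\ge\mathbb EF_t(V)\ge cN .$$
By Theorem 3(b), the risk cannot tend to $0$ along any subsequence. ∎

*Proof of Corollary 5.* The first claim is Theorem 3(a).

Suppose $L/\log N\to\infty$. By Hoeffding's inequality and a union bound, with probability $1-o(N^{-2})$ all pairwise agreement fractions are within any fixed tolerance of their means. So $\tilde d$ recovers $d$ locally, and Prop. E.1 applies.

Adding independent sites cannot increase the optimal risk. If $L=O(\log N)$ along a subsequence, Theorem 4 with $I_\infty(\infty)=0$ therefore keeps the risk away from $0$ on that subsequence. The last claim follows in the same way from Theorem 3(c). ∎
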